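# Sharp mixing thresholds for local polynomial estimation of time-varying parameters in Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Kristensen and Lee for local polynomial extremum estimators assumes local stationarity, which they verify by geometric contraction. We determine how slowly the stationary versions of a model may mix when local stationarity is not assumed. We study Markov models whose transition laws are Lipschitz in time in Hellinger distance, with a Lipschitz constant that has stationary moments of order $p\ge2$ (weak moments if $p>2$). We maintain a one-step growth bound, uniform forgetting of the initial value and regularity of the objective function. If the mixing coefficients satisfy $\beta(k)=o(k^{-p/(2p-2)})$, the estimators keep their normal limit and leading bias. For $p>2$ we give a Gaussian autoregression with countably many regimes in which $\beta(k)=O(k^{-p/(2p-2)})$ and no estimator is consistent. When the Lipschitz constant is bounded, the threshold is $k^{-1/2}$. If the Hessian is also bounded and Lipschitz, the local constant estimator has a second threshold. For $\beta(k)=O(k^{-a})$ with $1/2<a<1$, its exact worst-case rate is $n^{-(1+3a)/(3+7a)}$, while the local linear estimator attains $n^{-2/5}$.

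## 1 Introduction

Economic time series are often modelled by letting the parameters of a stationary model drift smoothly. Inference at a given date then relies on the *frozen* model, in which the parameters are held at their current values. This presupposes that the data behave locally like the frozen model.

Kristensen and Lee (2019), henceforth KL, give a general theory for local polynomial estimators in this setting. They centre the score at the true parameter path, where it is a martingale difference. Their central limit theorem therefore needs no mixing rate for the frozen models. It does need local stationarity, and their primitive conditions for that property require geometric contraction. We ask how much of this gap can be closed: when do good properties of the frozen models guarantee that the estimators work?

We answer the question for Markov models whose transition laws are Lipschitz in time in Hellinger distance, as they are when the Fisher information is finite. Under the regularity conditions of Section 3, the critical $\beta$-mixing rate is $k^{-p/(2p-2)}$, where $p$ is the moment order of the Lipschitz constant. Suppose that this constant is bounded, the Hessian is bounded and Lipschitz, the kernel is symmetric and the parameter curve is twice continuously differentiable. The worst cases at an interior date are then as follows.

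| Mixing of the frozen models | Local linear | Local constant |
|---|---|---|
| $\sum_k\beta(k)<\infty$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\beta(k)=O(k^{-a})$, $1/2<a<1$ | $n^{-2/5}$ | $n^{-(1+3a)/(3+7a)}$ |
| $\beta(k)=O(k^{-1/2})$ | no estimator is consistent | no estimator is consistent |

The exponent $1/2$ has a statistical explanation. Over $L$ periods the parameter moves by $L/n$, and the observations measure it with precision $L^{-1/2}$. The dynamics can thus react to the drift during an excursion of length $L\approx n^{2/3}$. When $\beta(k)\approx k^{-a}$, such excursions can start at rate $L^{-1-a}$, so the sample can contain one if $a\le1/2$. Our counterexample uses one such excursion to trap the process. Our positive result shows that nothing else goes wrong.

The closest papers besides KL are Dahlhaus, Richter and Wu (2019) and Truquet (2019, 2020). The first uses contracting recursions. The latter two use contraction of the transition kernels, or geometric drift and minorisation. In each case the frozen models forget their past geometrically fast. Adiabatic theorems for finite chains (Kovchegov, 2010; Walton, 2020) use mixing that is uniform in the starting state. Brown and Rosenthal (2024) allow subgeometric rates for adaptive chains, given a common invariant law and a common drift function. We need no common drift function, we allow non-summable mixing coefficients, and we prove a matching impossibility result. Our Hellinger condition is not implied by the conditions in those papers, so their results are not special cases of ours.

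KL also stress that their analysis of the local constant estimator needs stronger conditions than that of the local linear one. The middle row of the table shows that the difference is real and measures it.

Section 2 sets out the framework. Section 3 contains the limit theory and the two lower bounds, and Section 4 gives applications. The proofs are in the Appendix.

## 2 Framework

We observe a Markov chain $Z_{n,0},\dots,Z_{n,n}$ on a standard Borel space, with
$$Z_{n,0}\sim\mu,\qquad \Pr(Z_{n,t}\in\cdot\mid Z_{n,t-1}=z)=P_{t/n}(z,\cdot).$$
Lags and covariates are stacked in the state. The kernels $P_v$, $v\in[0,1]$, depend on a parameter $\theta(v)\in\Theta\subset\mathbb R^{d_\theta}$. They may also depend on $v$ in other ways, for example through the covariate dynamics. The frozen model at date $v$ is the homogeneous chain with kernel $P_v$.

Let $\ell(z;\theta)$ be an objective function, with gradient $s(z;\theta)$ and Hessian $h(z;\theta)$. Fix $u\in(0,1)$, an order $m\ge0$, a kernel $K$ and a bandwidth $b=b_n$. Put
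$$x_t=\frac{t/n-u}{b},\qquad \mathcal W_n=\{t:|x_t|\le1\},\qquad e(x)=(1,x,\dots,x^m/m!)^\top,\qquad D(x)=e(x)^\top\otimes I_{d_\theta}.$$
In rescaled form, the estimator of KL is
$$\hat\alpha\in\arg\max_{\alpha\in\mathcal A}\frac1{nb}\sum_{t\in\mathcal W_n}K(x_t)\,\ell(Z_{n,t};D(x_t)\alpha),\qquad \mathcal A=\{\alpha:D(x)\alpha\in\Theta\text{ for }|x|\le1\}.$$
It estimates the vector $\alpha_0$ that stacks $\theta(u),b\theta^{(1)}(u),\dots,b^m\theta^{(m)}(u)$. Its first block is $\hat\theta(u)$.

For finite measures we write
$$\nu f=\int f\,d\nu,\qquad \|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|,\qquad d(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2 .$$
For probability measures, $\|\nu-\nu'\|\le d(\nu,\nu')$. The constants $c,C>0$ may change from line to line.

## 3 Asymptotic theory

Our first assumption involves only single transitions and frozen models.

**Assumption 1.**

(i) There is a finite measurable function $\Lambda\ge1$ such that, for all $z,v,v'$,
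$$d(P_v(z,\cdot),P_{v'}(z,\cdot))\le\Lambda(z)|v-v'|,\qquad P_v\Lambda^2(z)\le C\Lambda^2(z).$$

(ii) Each $P_v$ has an invariant probability $\pi_v$, and $\sup_v\|\mu P_v^k-\pi_v\|\to0$ as $k\to\infty$.

(iii) For some $p\in[2,\infty]$, $\pi_v(\Lambda^21_A)\le C\pi_v(A)^{1-2/p}$ for all $v$ and all measurable $A$.

In a regular parametric model with a Lipschitz parameter curve, $\Lambda^2$ can be taken proportional to a bound on the conditional Fisher information. The constant in part (i) may exceed one, so no contraction is imposed. Part (ii) requires no rate. Part (iii) holds if $\Lambda$ is bounded in $L^p(\pi_v)$ uniformly in $v$. For $2<p<\infty$ it is enough that $\pi_v(\Lambda>y)\le Cy^{-p}$.

Define the mixing coefficients and the critical exponent by
$$\beta(k)=\sup_v\int\|P_v^k(z,\cdot)-\pi_v\|\,\pi_v(dz),\qquad a_p=\frac p{2p-2},\qquad a_\infty=\frac12 .$$

**Theorem 1.** *Let Assumption 1 hold and $\beta(k)=o(k^{-a_p})$.*

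*(i) If $t_n\le n$ and $t_n\to\infty$, then $\|\mathrm{Law}(Z_{n,t_n})-\pi_{t_n/n}\|\to0$.*

*(ii) Let $b\to0$ and $nb\to\infty$. For every measurable $f\ge0$, every neighbourhood $U$ of $u$ and every $y>0$,*
$$\limsup_n\Pr\Big(\frac1{nb}\sum_{t\in\mathcal W_n}f(Z_{n,t})>y\Big)\le\frac{32}y\sup_{v\in U}\pi_vf .$$

Part (i) is local stationarity in distribution, as in Truquet (2019). Part (ii) controls unbounded functions by their frozen moments. We use the two parts in place of the $L_p$ approximation assumed by KL.

**Assumption 2.** $K$ is a Lipschitz probability density that is positive on $(-1,1)$ and zero elsewhere. The set $\Theta$ is compact, $\theta(u)$ is an interior point, and $\theta(\cdot)$ is $m+1$ times continuously differentiable.

**Assumption 3.** There are a closed ball $\mathcal N\subset\Theta$ centred at $\theta(u)$ and a neighbourhood $U$ of $u$, with $\theta(U)\subset\mathcal N$, such that:

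(i) $\ell(z;\cdot)$ is continuous on $\Theta$ and twice continuously differentiable on $\mathcal N$.

(ii) $\theta\mapsto\pi_u\ell(\cdot;\theta)$ has a unique maximum at $\theta(u)$, and $H(u)=\pi_uh(\cdot;\theta(u))$ is nonsingular.

(iii) $\int s(z';\theta(v))P_v(z,dz')=0$ for all $z$ and all $v\in U$.

(iv) Let $F=\sup_\Theta|\ell|+\sup_{\mathcal N}|h|$ and $F_v=F+|s(\cdot;\theta(v))|^2$. There are measurable functions $G_M$ with $P_v(F_v1\{F_v>M\})\le G_M$ for all $v\in U$, and $\sup_{v\in U}\pi_vG_M\to0$ as $M\to\infty$.

Part (iii) is the martingale difference condition of KL, and part (iv) is a Lindeberg condition. Put $\mathbb K_i=\int K^iee^\top dx$, $\varrho=\int Kx^{m+1}e\,dx$ and $\Omega(u)=\pi_u[ss^\top(\cdot;\theta(u))]$.

**Theorem 2.** *Let Assumptions 1–3 hold and $\beta(k)=o(k^{-a_p})$. If $b\to0$ and $nb\to\infty$, then $\hat\theta(u)\to^p\theta(u)$. If also $nb^{2m+3}=O(1)$, then*
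$$\sqrt{nb}\Big\{\hat\alpha-\alpha_0-b^{m+1}\,\mathbb K_1^{-1}\varrho\otimes\frac{\theta^{(m+1)}(u)}{(m+1)!}\Big\}\to^dN\big(0,\ \mathbb K_1^{-1}\mathbb K_2\mathbb K_1^{-1}\otimes H(u)^{-1}\Omega(u)H(u)^{-1}\big).$$

This is the limit in Theorem 2 of KL. The upper bound on $b$ makes the remainder in the bias negligible. For $m=1$ it admits $b\asymp n^{-1/5}$, which gives the rate $n^{-2/5}$.

### 3.1 Failure at the threshold

Fix $p\in(2,\infty]$ and $a>0$. We build an autoregression with an observed regime $X_t$. The regime is either a base state $o$ or a pair $(j,i)$, where $j\ge0$ is the *stage* and $1\le i\le2^{j+1}$. With $\Theta=[-2,2]^2$, $X_0=o$, $Y_0=0$ and i.i.d. standard normal errors, let
$$Y_t=\phi(X_{t-1})Y_{t-1}+\theta_1(t/n)\,w(X_{t-1})+\theta_2(t/n)\,1\{X_{t-1}=o\}+\varepsilon_t. \tag{1}$$
The known coefficients are
$$w(o)=1,\quad w(j,i)=2^{ja/p},\qquad \phi(o)=\phi(j,1)=0,\quad\phi(j,2^j+1)=-1,$$
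with $\phi=1$ elsewhere.

The regime moves from $o$ to $(0,1)$, and from $(j,i)$ to $(j,i+1)$ within a stage. At the end of a stage, when $X_{t-1}=(j,2^{j+1})$,
$$X_t=\begin{cases}(j+1,1)&\text{if }Y_t>c_a2^{(j+1)/2},\\ o&\text{otherwise,}\end{cases}\qquad\text{where }\Pr(N(0,1)>c_a)=2^{-1-a}.$$
Each stage therefore tests whether $\theta_1$ was larger in its second half than in its first. The state is $Z_t=(Y_t,Y_{t-1},X_{t-1},X_t)$, and $\ell$ is the Gaussian log-likelihood, which is quadratic in $\theta$.

**Theorem 3.** *Consider model (1).*

*(i) Whenever Assumption 2 holds, so do Assumptions 1 and 3, and $\beta(k)=O(k^{-a})$.*

*(ii) Let $a\le a_p$ and $u\in(0,1)$. There are infinitely differentiable curves $\theta,\tilde\theta$ in the interior of $\Theta$, with $|\theta(u)-\tilde\theta(u)|=1$, whose sample laws satisfy*
$$\limsup_n\|\mathbb P_{n,\theta}-\mathbb P_{n,\tilde\theta}\|<1 .$$
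*If $a<a_p$, this distance tends to zero. In either case no estimator of $\theta(u)$ is consistent under both curves.*

Thus, for $p>2$, the $o$ in Theorem 2 cannot be replaced by $O$. For $p=2$ the exponent $a_2=1$ cannot be lowered, as follows by taking $p$ slightly above two in Theorem 3. The two curves do not depend on $n$, and every frozen model has the same nonsingular information matrix. Neither more smoothness nor a different estimator can help.

### 3.2 The local constant estimator

For $m=0$, Theorem 2 covers only bandwidths of order at most $n^{-1/3}$. KL reach the rate $n^{-2/5}$ by assuming, among other things, that the expected Hessian is differentiable in the date. The next result gives the rate that mixing alone delivers.

**Theorem 4.** *Let Assumptions 1–3 hold with $\Lambda$ bounded, $K$ symmetric and $\theta(\cdot)$ twice continuously differentiable. Let $h(z;\theta)$ be bounded and Lipschitz in $\theta\in\mathcal N$, uniformly in $z$. Suppose that one of the following holds:*

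- *$\beta(k)=O(k^{-a})$ with $1/2<a<1$, in which case put $\gamma=2a/(1+a)$;*
- *$\sum_k\beta(k)<\infty$, in which case put $\gamma=1$.*

*Let $\hat\theta(u)$ be the local constant estimator and $r_n=n^{-(1+\gamma)/(3+2\gamma)}$.*

*(i) If $b\asymp n^{-1/(3+2\gamma)}$, then $\hat\theta(u)-\theta(u)=O_P(r_n)$.*

*(ii) For every $a\in(1/2,1)$ and $u\in(0,1)$ there are a model satisfying these conditions and a constant $c>0$ such that*
$$\liminf_n\Pr(|\hat\theta(u)-\theta(u)|>cr_n)>0$$
*for every nonrandom bandwidth sequence with $b\to0$ and $nb\to\infty$.*

For $a<1$ we have $r_n=n^{-(1+3a)/(3+7a)}$, which is slower than $n^{-2/5}$. The loss is a design bias of the kind familiar from regression (Fan, 1992). Here the design is the stationary law. The proof shows that it is Hölder continuous of order $\gamma$ in the date, and it need not be smoother even though the transition laws are Lipschitz.

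## 4 Applications

Model (1) with $a>a_p$ is covered by Theorem 2, although its return times to $o$ have polynomial tails. Moreover, arbitrarily small parameter changes can destroy its recurrence. Suppose $\theta_1$ is raised by $\delta2^{-j/4}$ at the midpoint of each stage $j$ of the first cycle. The standardised test statistic then has mean at least $\delta2^{j/4}/\sqrt2$, so with positive probability the regime never returns to $o$. Hence no drift condition towards $o$ holds simultaneously on an open set of parameter values.

The assumptions are also easy to check in familiar models. Consider the first-order threshold autoregression
$$Y_t=\omega(t/n)+\alpha_1(t/n)\max(Y_{t-1},0)+\alpha_2(t/n)\min(Y_{t-1},0)+\varepsilon_t. \tag{2}$$
KL require $\max(|\alpha_1|,|\alpha_2|)<1$. With Gaussian errors, this can be widened to the ergodicity region of Petruccelli and Woolford (1984).

**Corollary 1.** *In model (2), let the errors be i.i.d. standard normal and let Assumption 2 hold. Suppose that $\alpha_1(v)<1$, $\alpha_2(v)<1$ and $\alpha_1(v)\alpha_2(v)<1$ for all $v\in[0,1]$. Then Theorem 2 applies to local polynomial least squares, for any initial law.*

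This model is geometrically ergodic, and we verify the assumptions by a drift argument of the kind used by Truquet (2019).

## Appendix

### A.1 Auxiliary results

The main step is Lemma 3. It shows that the whole sample is close in total variation to a process whose kernel is frozen between random reset times. The resets adapt the splitting idea of Nummelin (1978) and Athreya and Ney (1978). They need only produce a state whose law is dominated by a given measure, so no minorisation condition is required.

Set $P_v=P_1$ for $v>1$. For finite measures and sub-Markov kernels $R,R'$ we use the elementary inequalities
$$d(\nu\wedge\lambda,\nu'\wedge\lambda')\le d(\nu,\nu')+d(\lambda,\lambda'),\qquad \nu\le2\nu'+2(\sqrt{d\nu}-\sqrt{d\nu'})^2, \tag{3}$$
$$d(\nu R,\nu'R')\le d(\nu,\nu')+\Big(\int d(R(z,\cdot),R'(z,\cdot))^2\,\nu(dz)\Big)^{1/2}. \tag{4}$$

Consider two paths of length $k$ started at $z$, one using the dates $v_1,\dots,v_k$ and the other $v_1',\dots,v_k'$. Change one date at a time and use Assumption 1(i). The Hellinger distance between the two path laws is then at most
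$$C_k\Lambda(z)\max_l|v_l-v_l'|. \tag{5}$$
It follows that $v\mapsto\mu P_v^k$ is continuous in total variation. By Assumption 1(ii), $v\mapsto\pi_v$ is uniformly continuous in total variation.

The first lemma is a version of a bound of Kabanov, Liptser and Shiryaev (1986).

**Lemma 1.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence with the same initial law. Let $d_i$ be the Hellinger distance between their conditional laws at step $i$, given the past, and let $\eta>0$. If $\sum_id_i^2\le\eta$ on every path, then $d(\mathbb P,\mathbb Q)^2\le\eta$. In general,*
$$\|\mathbb P-\mathbb Q\|\le2\sqrt\eta+\mathbb Q\Big(\sum_id_i^2>\eta\Big).$$

*Proof.* We may assume $\eta\le2$. Condition on the initial value and use induction on the length. The affinity $1-d^2/2$ is at least $(1-d_1^2/2)(1-(\eta-d_1^2)/2)\ge1-\eta/2$. This proves the first claim.

For the second, let $\mathbb P'$ follow $\mathbb P$, but switch to the conditional laws of $\mathbb Q$ from the first step $i$ with $\sum_{l\le i}d_l^2>\eta$. This step is predictable, so the first claim gives $\|\mathbb P'-\mathbb Q\|\le\sqrt\eta$. Also $\|\mathbb P-\mathbb P'\|\le\mathbb P'(\text{switch})\le\mathbb Q(\text{switch})+\sqrt\eta$. ∎

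**Lemma 2.** *Let Assumption 1 hold and $\beta(k)=O(k^{-a})$ with $0<a\le1$. There are an integer $k_0$ and finite measures $\kappa_v$ with $d(\kappa_v,\kappa_{v'})\le C|v-v'|$ for which the following holds. Put*
$$T_v=P_v^{k_0},\qquad R_v(z,\cdot)=T_v(z,\cdot)\wedge\kappa_v,\qquad N_v=T_v-R_v,\qquad\nu_v=\pi_vR_v .$$
*Then, for every $k\ge0$,*
$$\kappa_v\le8\nu_v,\qquad\sum_{j\ge k}\nu_vN_v^j\le\pi_vN_v^k\le\pi_v. \tag{6}$$
*Moreover,*
$$g(k):=\sup_v\pi_vN_v^k1=O(k^{-a}),\qquad \sigma(k):=\sup_v\nu_vN_v^k1=O(k^{-1-a}),\qquad\mu N_0^k1\to0.$$
*If $\beta(k)=o(k^{-a})$, both $O$'s become $o$'s.*

*Proof.* Let $\epsilon=1/64$ and choose $k_0$ with $\beta(k_0)\le\epsilon$. Choose finitely many dates $u_l$ and Lipschitz functions $\chi_l\ge0$ with $\sum_l\chi_l^2=1$, such that $\chi_l(v)>0$ implies $\|\pi_v-\pi_{u_l}\|\le\epsilon$. Then $\lambda_v=\sum_l\chi_l(v)^2\pi_{u_l}$ satisfies
$$\|\lambda_v-\pi_v\|\le\epsilon,\qquad d(\lambda_v,\lambda_{v'})\le C|v-v'|,\qquad\lambda_v\Lambda^2\le C.$$

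Let $\tilde R_v(z,\cdot)=T_v(z,\cdot)\wedge\lambda_v$, and let $\rho_v\in[0,1]$ be the density of $\lambda_v\tilde R_v$ with respect to $\lambda_v$. Define
$$\kappa_v=\{(2\sqrt{\rho_v}-1)^+\}^2\lambda_v .$$
In terms of densities, $\sqrt{\kappa_v}=(2\sqrt{\lambda_v\tilde R_v}-\sqrt{\lambda_v})^+$. The Lipschitz property of $\kappa_v$ therefore follows from (3)–(5).

Drop the index $v$. Since $0\le\tilde R(z,A)\le\lambda(A)$, we have $\pi\tilde R\ge(\rho-\epsilon)\lambda$. Since $d\kappa/d\lambda\le1$, we have $R(z,\cdot)\ge(d\kappa/d\lambda)\tilde R(z,\cdot)$. Hence $\nu\ge(\rho-\epsilon)\kappa\ge\kappa/8$, because $\kappa$ is carried by $\{\rho>1/4\}$. Iterating $\pi=\nu+\pi N$ gives the rest of (6).

Next, $\pi\tilde R1\ge1-2\epsilon$, so $\int(1-\rho)\,d\lambda\le3\epsilon$. As $1-\{(2\sqrt\rho-1)^+\}^2\le4(1-\rho)$, the measure $\lambda-\kappa$ has mass at most $12\epsilon$. Therefore $g(1)\le14\epsilon<1/4$.

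Using $N\le T$ and $\pi N^k\le\pi$,
$$\pi N^{3k}1\le\pi N^kT^kN^k1\le(\pi N^k1)^2+\beta(kk_0).$$
Since $g$ is nonincreasing, this gives
$$(3k)^ag(3k)\le\tfrac34k^ag(k)+3k^a\beta(kk_0).$$
The claims about $g$ follow along powers of three, and then for all $k$ by monotonicity. The sequence $\nu N^j1$ is nonincreasing, so (6) gives $k\sigma(2k)\le g(k)$. Finally, $\mu N_0^{2k}1\le\|\mu T_0^k-\pi_0\|+g(k)\to0$. ∎

We now define the approximating process. Divide the dates into $\lceil n/k_0\rceil$ blocks of length $k_0$. Let $\xi_i=Z_{n,ik_0}$ and $v_i=ik_0/n$. A block index $r$ used as a subscript on $T,N,\kappa,\nu$ or $\pi$ stands for $v_r$.

Each block receives one of three marks: *reset*, *continuation* or *failure*. Suppose that the last reset before block $i$ was block $r$, with $r=0$ if there was none. Split $T_r(z,\cdot)$ into the three measures
$$T_r(z,\cdot)\wedge2\kappa_i,\qquad (T_r(z,\cdot)-2\kappa_i)^+\wedge N_r(z,\cdot),\qquad\text{and the remainder.}$$
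Given $\xi_{i-1}=z$ and $\xi_i=z'$, the three marks are drawn with probabilities equal to the densities of these measures with respect to $T_r(z,\cdot)$ at $z'$. We use jointly measurable versions that sum to one everywhere. The remainder is at most $(\kappa_r-2\kappa_i)^+$, so by (3) its mass is at most
$$2d(\kappa_r,\kappa_i)^2\le C(i-r)^2/n^2. \tag{7}$$

Let $\mathbb P_n$ be the law of the data together with the marks. Let $\mathbb Q_n$ use the same marking rule, but generate every transition in block $i$ from $P_{v_r}$. By (5), the conditional Hellinger distance between $\mathbb P_n$ and $\mathbb Q_n$ at block $i$ satisfies
$$d_i\le C\Lambda(\xi_{i-1})(i-r)/n. \tag{8}$$

Let $E_{r,j}$ be the event that block $r$ is a reset (or $r=0$) and the next $j$ blocks are continuations. By construction and (6),
$$\mathbb Q_n(E_{r,j},\ \xi_{r+j}\in\cdot)\le\begin{cases}16\,\nu_rN_r^j,&r\ge1,\\ \mu N_0^j,&r=0.\end{cases} \tag{9}$$
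Let $\mathcal G_n$ be the event that no block is a failure. On $\mathcal G_n$, for each $i$, exactly one $E_{r,j}$ with $r+j=i$ occurs.

**Lemma 3.** *Under the conditions of Theorem 1, $\mathbb Q_n(\mathcal G_n)\to1$ and $\|\mathbb P_n-\mathbb Q_n\|\to0$.*

*Proof.* Write $a=a_p$ and note that $2-a(1-2/p)=1+a$. Fix an integer $J$ and $\eta\in(0,1)$, and let $L=\lceil(\eta n)^{1/(1+a)}\rceil$. All probabilities and expectations are under $\mathbb Q_n$.

By (9) and Lemma 2, the event $B=E_{0,J}\cup\bigcup_{r\ge1}E_{r,L}$ has probability at most
$$\mu N_0^J1+16n\sigma(L)=\mu N_0^J1+o(1).$$
Put
$$\Sigma_1=n^{-2}\sum_{r\ge1}\sum_{j<L}(j+1)^2\Lambda(\xi_{r+j})^21_{E_{r,j}},\qquad\Sigma_0=n^{-2}\sum_{j<J}(j+1)^2\Lambda(\xi_j)^21_{E_{0,j}} .$$
The measures $\mu N_0^j$ do not depend on $n$, so $\Sigma_0\to0$ in probability.

Assumption 1(iii) extends to $\pi_v(f\Lambda^2)\le C(\pi_vf)^{1-2/p}$ for $0\le f\le1$, by integrating over the level sets of $f$ and using Jensen's inequality. Together with (6), this gives
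$$\sum_{j<L}(j+1)^2\nu_vN_v^j\Lambda^2\le\sum_{k<L}(2k+1)\,\pi_vN_v^k\Lambda^2\le C\sum_{k<L}(k+1)^{1-a(1-2/p)}\le CL^{1+a}.$$
Hence $\mathbb E\Sigma_1\le C\eta$ for large $n$.

Off $B$, every block up to and including the first failure immediately follows one of the events appearing in $\Sigma_0$ or $\Sigma_1$. By (7) and $\Lambda\ge1$,
$$\mathbb Q_n(\mathcal G_n^c\setminus B)\le C\,\mathbb E\Sigma_1+CJ^3/n^2\le C\eta+o(1).$$
By (8), $\sum_id_i^2\le C(\Sigma_0+\Sigma_1)$ on $\mathcal G_n\setminus B$. Apply Lemma 1 with $\sqrt\eta$ in place of $\eta$, and then Markov's inequality, to get
$$\limsup_n\|\mathbb P_n-\mathbb Q_n\|\le2\eta^{1/4}+C\sqrt\eta+\mu N_0^J1 .$$
Letting $\eta\to0$ and $J\to\infty$ proves both claims. ∎

Both counterexamples use renewal chains, a classical source of polynomial mixing rates (Davydov, 1973). We need the following standard coupling estimate; see Lindvall (1992) for the method.

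**Lemma 4.** *Consider two independent renewal processes on the integers with common cycle law $\tau$. Suppose that $\Pr(\tau>k)\le Ck^{-1-a}$, with $a>0$, and that both delays have tails at most $Ck^{-a}$. Suppose also that, for every $k\ge k_1$, a renewal at $0$ is followed by one at $k$ with probability at least $c$. Then the first common renewal has tail at most $C'k^{-a}$, where $C'$ depends only on $a,C,c,k_1$.*

*Proof.* A process that has renewed at or before a given level overshoots it by more than $k$ with probability at most $\sum_{j\ge k}\Pr(\tau>j)=O(k^{-a})$.

Let $t_1$ be the first renewal of process 1 at or after the first renewal of process 2. Its tail is $O(k^{-a})$. In round $i$, reveal process 2 up to its first renewal $t_i'\ge t_i+k_1$. Then reveal process 1 up to its first renewal $t_{i+1}\ge t_i'$.

Given the earlier rounds, $t_{i+1}=t_i'$ with probability at least $c$, and $t_{i+1}-t_i$ has tail $O(k^{-a})$. If the rounds up to the first success last longer than $k$ in total, some round $i$ is played and lasts longer than $k/(2i^2)$. The probability of this is at most a constant times $\sum_i(1-c)^{i-1}(2i^2/k)^a$. ∎

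### A.2 Proofs of results in Section 3

**Proof of Theorem 1.** By (9), for $i\ge J$,
$$\mathbb Q_n\Big(\mathcal G_n\setminus\bigcup_{j<J}E_{i-j,j}\Big)\le\delta_J:=16\sum_{j\ge J}\sigma(j)+\mu N_0^J1, \tag{10}$$
and $\delta_J\to0$ as $J\to\infty$.

(i) Passing to a subsequence, assume $t_n/n\to v$. Fix $J$ and $k$, and put $i=\lfloor t_n/k_0\rfloor-k$. Combine (6), (9), (10), Lemma 3 and the continuity of $\pi_v$. They show that the true law of $\xi_i$ is a sum $\mu_n'+\mu_n''$, where $\mu_n'\le16J\pi_v$ and $\mu_n''$ has mass at most $\delta_J+o(1)$.

Between $kk_0$ and $(k+1)k_0$ transitions remain until $t_n$. Starting from $\mu_n'$, they can be replaced by $P_v$ at a cost of $o(1)$, by (5) and $\pi_v\Lambda<\infty$. Thus
$$\limsup_n\|\mathrm{Law}(Z_{n,t_n})-\pi_v\|\le\delta_J+16J\beta(kk_0).$$
Let $k\to\infty$ and then $J\to\infty$.

(ii) Let blocks $i_1+1,\dots,i_2$ be those that meet $\mathcal W_n$. On $\mathcal G_n\cap\bigcup_{j<J}E_{i_1-j,j}$, the sum of $f$ over $\mathcal W_n$ is at most
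$$\sum_{i_1-J<r<i_2}\ \sum_{j<i_2-r}1_{E_{r,j}}\sum_{t\in\text{block }r+j+1}f(Z_{n,t}).$$
By (6), (9) and invariance, its $\mathbb Q_n$-expectation is at most $16k_0(i_2-i_1+J)\sup_{v\in U}\pi_vf$ for large $n$. Here $k_0(i_2-i_1+J)\sim2nb$. Apply Markov's inequality, (10) and Lemma 3, and let $J\to\infty$. ∎

**Proof of Theorem 2.** *Step 1: laws of large numbers.* Let $f$ be uniformly integrable under $\{\pi_v:v\in U\}$, and let $I\subset[-1,1]$ be an interval. We claim that
$$\frac1{nb}\sum_{t:\,x_t\in I}f(Z_{n,t})\to^p|I|\,\pi_uf. \tag{11}$$
For bounded $f$, cut the sum into stretches of fixed length $k$. By Theorem 1(i) and (5), their laws converge in total variation to that of the stationary $P_u$-chain, uniformly over the stretches. The stationary average converges to $\pi_uf$ in $L^1$ as $k\to\infty$, because $\beta(k)\to0$. This proves (11) for bounded $f$. Truncation and Theorem 1(ii) give the general case. Both (11) and Theorem 1(ii) hold with $Z_{n,t-1}$ in place of $Z_{n,t}$, by the same proofs.

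Now let $f(z;x,\alpha)$ be continuous in $(x,\alpha)$ on the compact set $[-1,1]\times\mathcal A$, with a uniformly integrable envelope. Its modulus of continuity $f_\delta(z)$ satisfies $\pi_uf_\delta\to0$ as $\delta\to0$. Partition the compact set into finitely many small cells. Apply (11) to $f_\delta$ and to $f$ at one point of each cell. This gives
$$\sup_\alpha\Big|\frac1{nb}\sum_{t\in\mathcal W_n}f(Z_{n,t};x_t,\alpha)-\int_{-1}^1\pi_uf(\cdot;x,\alpha)\,dx\Big|\to^p0. \tag{12}$$
The same modulus bound shows that changing the continuous arguments of such a function by $o_P(1)$, uniformly in $t$, changes the average by $o_P(1)$. By Assumption 3(iv) and invariance, $F$ is an admissible envelope.

*Step 2: consistency.* By (12), the objective converges uniformly to the continuous function $\alpha\mapsto\int K(x)\,\pi_u\ell(\cdot;D(x)\alpha)\,dx$. A polynomial other than the constant $\theta(u)$ equals $\theta(u)$ at only finitely many points. The unique maximiser is therefore $(\theta(u),0,\dots,0)$, and $\hat\alpha$ converges to it in probability. This point is interior to $\mathcal A$.

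*Step 3: the score.* Following KL, let
$$s_{n,t}=s(Z_{n,t};\theta(t/n)),\qquad S_n=\frac1{nb}\sum_tK(x_t)D(x_t)^\top s_{n,t}.$$
Put $s^M=s\min(1,\sqrt M/|s|)$ and $V^M(z;v)=P_v[s^M(s^M)^\top(\cdot;\theta(v))](z)$. The function $V^M$ is bounded and continuous in $v$. The conditional variance of $s_{n,t}$ differs from $V^M(Z_{n,t-1};t/n)$ by at most $G_M(Z_{n,t-1})$.

Apply Step 1 to $V^M$ and Theorem 1(ii) to $G_M$, and let $M\to\infty$. The predictable variance of $\sqrt{nb}\,S_n$ then converges in probability to $\mathbb K_2\otimes\Omega(u)$. For every $M$ and all large $n$, the conditional Lindeberg sum is at most $C(nb)^{-1}\sum_{t\in\mathcal W_n}G_M(Z_{n,t-1})$. It is therefore $o_P(1)$.

These two properties imply asymptotic normality of a square integrable martingale array (Hall and Heyde, 1980, Corollary 3.1). To ensure square integrability, stop the array before its predictable variance exceeds a large constant. This changes it with probability tending to zero. Hence $\sqrt{nb}\,S_n\to^dN(0,\mathbb K_2\otimes\Omega(u))$.

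*Step 4: expansion.* With probability tending to one,
$$0=S_n+\frac1{nb}\sum_tK(x_t)D(x_t)^\top\bar h_t\,\{D(x_t)\hat\alpha-\theta(t/n)\},$$
where $\bar h_t$ averages $h(Z_{n,t};\cdot)$ over the segment from $\theta(t/n)$ to $D(x_t)\hat\alpha$. Uniformly on $\mathcal W_n$,
$$\theta(t/n)=D(x_t)\alpha_0+b^{m+1}\Big\{x_t^{m+1}\frac{\theta^{(m+1)}(u)}{(m+1)!}+o(1)\Big\}.$$
By Steps 1 and 2,
$$0=S_n+\{\mathbb K_1\otimes H(u)+o_P(1)\}(\hat\alpha-\alpha_0)-b^{m+1}\Big\{\varrho\otimes H(u)\frac{\theta^{(m+1)}(u)}{(m+1)!}+o_P(1)\Big\}.$$
The result follows because $\sqrt{nb}\,b^{m+1}=O(1)$. ∎

**Proof of Theorem 3.** Suppose that $X_r=(j,1)$ and write $l=2^j$. By (1),
$$Y_{r+2l}=\Big(\sum_{t=r+l+1}^{r+2l}-\sum_{t=r+1}^{r+l}\Big)\{2^{ja/p}\theta_1(t/n)+\varepsilon_t\}. \tag{13}$$

(i) In a frozen model, $\theta_1$ cancels from (13). Each stage is then passed independently with probability $q=2^{-1-a}$, whatever the parameter value. A cycle from $o$ to $o$ that ends at stage $j$ has length $2^{j+2}-1$. The cycle law is thus free of $\theta$ and has tail $O(k^{-1-a})$. It is aperiodic because it charges both 3 and 7.

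By the renewal theorem, the probability of a renewal at time $k$ tends to $1/\mathbb E\tau>0$. After a visit to $o$, the subsequent values of $(Y_t,X_t)$ are independent of the past. So $\pi_v$ exists, and the stationary delay has tail $O(k^{-a})$. Two copies that visit $o$ at the same date can be made to coincide from two dates later. Lemma 4 now gives $\beta(k)=O(k^{-a})$ and Assumption 1(ii).

Since $d(N(y,1),N(y',1))\le|y-y'|/2$, we may take $\Lambda(Z_t)=Cw(X_t)$. This function grows by a factor of at most $2^{a/p}$ per step, which gives Assumption 1(i). The stationary probability of the stages $j,j+1,\dots$ is $O(2^{-ja})$. Hence $\pi_v(\Lambda>y)\le Cy^{-p}$ if $p<\infty$, while $\Lambda$ is bounded if $p=\infty$. This gives Assumption 1(iii).

The regressor $(w(X),1\{X=o\})$ takes the values $(1,1)$ and $(1,0)$ with positive probability, so Assumption 3(i)–(iii) holds. Under $P_v(z,\cdot)$ we have $F_v\le C(1+\varepsilon^2)\Lambda(z)^2$. The stationary law of $\Lambda$ is square integrable and free of $v$. Dominated convergence gives Assumption 3(iv).

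(ii) Take $\theta(v)=(v,0)$ and $\tilde\theta(v)=(v,\psi(v))$. Here $\psi$ is smooth, takes values in $[0,1]$, vanishes on $[0,3u/4]$ and satisfies $\psi(u)=1$. Drive both models with the same errors. For large $n$, the two samples coincide on
$$A_n=\{X_t\ne o\text{ for all }t\in[un/2,n]\}.$$
It suffices to bound $\Pr(A_n)$ from below.

Continue the process beyond $n$ with $\theta_1(v)=v$. By (13), the standardised statistic at stage $j$ is $N(\Delta_j,1)$, where
$$\Delta_j=\frac{2^{j(3/2+a/p)}}{\sqrt2\,n}.$$
The passing probabilities $q_j$ therefore satisfy $q_j\ge q$ and do not depend on the date.

Fix a constant $\Delta$, and let $J$ be the first stage with $\Delta_J\ge\Delta$. Once stage $J$ is reached, the probability of ever returning to $o$ is at most
$$\epsilon(\Delta)=\sum_{i\ge0}\Pr(N(0,1)>2^i\Delta-c_a),$$
which tends to zero as $\Delta\to\infty$. Let $t^*$ be the first date with $X_t=(J,1)$. Then
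$$\Pr(A_n)\ge(1-\epsilon(\Delta))\Pr(t^*\le un/2).$$

The successive attempts to reach stage $J$ from $o$ are i.i.d. With $\bar q_j=\prod_{i<j}q_i$, Wald's identity gives
$$\mathbb Et^*=\frac{1+\sum_{j<J}2^{j+1}\bar q_j}{\bar q_J}\le q^{-J}\Big(1+2\sum_{j\ge0}(2q)^j\Big)\le C_\Delta\,n^{(1+a)/(3/2+a/p)} .$$
If $a<a_p$, the exponent is less than one. Then $\Pr(t^*\le un/2)\to1$ for every $\Delta$, and so $\Pr(A_n)\to1$.

If $a=a_p$, the exponent equals one. Fix $\Delta$ with $\epsilon(\Delta)\le1/2$. We have $\Pr(t^*\le2C_\Delta n)\ge1/2$. Cover $[0,2C_\Delta n]$ by a fixed number $k$ of intervals of length $un/4$. An attempt lasts at most $2^{J+1}=O(n^{2/3})$ periods. Apply the strong Markov property at the first visit to $o$ in an interval. For large $n$, the first successful attempt starts in that interval with probability at most $\Pr(t^*\le un/2)$. Hence $\Pr(t^*\le un/2)\ge1/(2k)$, and $\Pr(A_n)\ge1/(4k)$.

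On $A_n$, any estimator takes the same value under both curves. It is then at distance at least $1/2$ from one of the two targets. ∎

**Proof of Theorem 4(i).** Assumption 1 holds with $p=\infty$, and $\beta(k)=o(k^{-1/2})$. In the summable case put $a=1$; then $\beta(k)=O(k^{-a})$ by monotonicity. Steps 1–3 of the proof of Theorem 2 require only $b\to0$ and $nb\to\infty$.

Uniformly on $\mathcal W_n$,
$$s(Z_{n,t};\theta(u))=s_{n,t}-bx_t\,h(Z_{n,t};\theta(u))\,\theta^{(1)}(u)+O(b^2).$$
Expanding the first-order condition around $\theta(u)$ gives
$$\hat\theta(u)-\theta(u)=O_P\big((nb)^{-1/2}+b^2+b|B_n|\big),\qquad B_n=\frac1{nb}\sum_tK(x_t)x_t\,h(Z_{n,t};\theta(u)).$$
It remains to prove that $B_n=O_P(b^\gamma)$. We may replace $h(\cdot;\theta(u))$ by a scalar function $f$ with $|f|\le1$.

*Step 1: frozen averages.* Let $\bar f_L$ be the average of $f$ over $L$ consecutive dates. For the stationary $P_v$-chain, uniformly in $v$,
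$$\mathbb E|\bar f_L-\pi_vf|\le CL^{-\gamma/2}. \tag{14}$$
In the summable case this follows from the variance bound.

Otherwise we use a standard blocking argument (see Rio, 2017). Cut the sum into stretches of length $k\le L$, each with variance $O(k^{2-a})$. By Berbee's (1979) coupling lemma, the odd stretches can be replaced by independent copies except on an event of probability at most $(L/k)\beta(k)$. The same holds for the even stretches. Chebyshev's inequality gives
$$\Pr(L|\bar f_L-\pi_vf|>4k)\le CLk^{-1-a}.$$
Summing the minimum of this bound and one over $k$ yields (14).

*Step 2: regularity in the date.* Let $|v-v'|$ be so small that $\|\pi_v-\pi_{v'}\|\le1/4$. Take $L=\lfloor c|v-v'|^{-2}\rfloor$ with $c$ small. By Lemma 1, the stationary paths of length $L$ at the two dates can be coupled to agree with probability at least $1/2$. By (14), each average is within $CL^{-\gamma/2}$ of its mean with probability greater than $3/4$. The three events intersect, so
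$$|\pi_vf-\pi_{v'}f|\le C|v-v'|^\gamma. \tag{15}$$
Since $f$ is bounded, (15) extends to all $v,v'$.

*Step 3: the time-varying chain.* Take a multiple $L$ of $k_0$ with $L\asymp b^{-2}$. Since $n\asymp b^{-3-2\gamma}$, each of
$$L^{-\gamma/2},\qquad L^{-a},\qquad L^3/n^2,\qquad L/(nb),\qquad(L/n)^\gamma$$
is $O(b^\gamma)$. Put
$$\zeta_i=\Big|\frac1L\sum_{l=1}^Lf(Z_{n,ik_0+l})-\pi_if\Big|\le2 .$$
The function $xK(x)$ is Lipschitz, so replacing $f$ in $B_n$ by these moving averages costs $O(L/(nb))$. It is also odd. Together with (15), this gives
$$|B_n|\le Cb^\gamma+\frac C{nb}\sum_{i:\,|v_i-u|\le b}\zeta_i .$$

By Lemma 3 we may work under $\mathbb Q_n$ and on $\mathcal G_n$. We may also discard the events $E_{0,i}$ for the indices in this sum, since their union has probability tending to zero. For each $i$, the events $E_{i-j,j}$ with $L\le j<i$ have total probability $O(L^{-a})$, by (9) and Lemma 2.

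Now condition on a past in $E_{r,j}$, with $r+j=i$, $j<L$ and $\xi_i=z$. The next $L$ transitions use kernels whose dates lie within $CL/n$ of $v_r$. Compare them with the $P_{v_r}$-chain started at $z$ and marked by the same rule. By (5) and Lemma 1, the squared Hellinger distance is at most $CL^3/n^2$.

Let $e_r(z)$ be the expectation of $|\bar f_L-\pi_rf|$ for that frozen chain. By (3) and (15), the conditional mean of $\zeta_i$ is at most $2e_r(z)+Cb^\gamma$. For each $r$, (6), (9) and (14) give
$$\sum_{j<L}\mathbb E_{\mathbb Q_n}[\zeta_{r+j}1_{E_{r,j}}]\le16\,\pi_r(2e_r+Cb^\gamma)\le Cb^\gamma .$$
Only $O(nb)$ values of $r$ are involved. Hence $B_n=O_P(b^\gamma)$. ∎

**Proof of Theorem 4(ii).** Let $\delta_j=\delta2^{-j(1+a)/2}$ for $j\ge0$, with $\delta>0$ so small that $\sum_j2^j\delta_j^2\le1/4$. Let $c_j(v)$ be the length of $[\delta_{j+1},\delta_j]\cap[0,v-u]$, taken to be zero for $v\le u$.

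Define a chain $X_t$ on the nonnegative integers with $X_0=0$. From a positive state it moves down by one. From zero, at date $v$, it jumps to $2^j$ with probability $c_j(v)^2$, and otherwise stays at zero. With independent standard normal errors, let
$$Y_t=\theta(t/n)I_t+\varepsilon_t,\qquad I_t=1\{X_{t-1}=0\},\qquad\theta(v)=v,\qquad\Theta=[-1,2].$$
The state is $(Y_t,X_{t-1},X_t)$, and $\ell$ is the Gaussian log-likelihood of $Y_t$.

We have $\sum_j|c_j(v)-c_j(v')|\le|v-v'|$ and $\sum_jc_j(v)^2\le1/4$. So Assumption 1(i) holds with $\Lambda$ constant. A union bound over the date of the last jump gives
$$\Pr(X_t=0)\ge1-\sum_j2^j\delta_j^2\ge3/4$$
for all $t$. This holds for the time-varying chain and for every frozen chain started at zero. The cycle tails are $O(k^{-1-a})$ uniformly in $v$. Lemma 4 gives Assumption 1(ii) and $\beta(k)=O(k^{-a})$. The Hessian is $-I_t$, and the remaining conditions are immediate.

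The estimator is the projection onto $\Theta$ of
$$\theta(u)+\frac{b\sum_tK(x_t)x_tI_t+\sum_tK(x_t)I_t\varepsilon_t}{\sum_tK(x_t)I_t}.$$
For large $n$, the projection does not affect whether the error exceeds $cr_n$. Given $X$, the fraction is Gaussian. Its variance is at least $1/(2nb+1)$, by the Cauchy–Schwarz inequality. This proves the bound for those $n$ with $b\le n^{-1/(3+2\gamma)}$.

Along the remaining $n$ we have $nb^3\to\infty$. Choose $j$ with $\delta_j\le b/4<\delta_{j-1}$. Then $c_j(v)=\delta_j-\delta_{j+1}\asymp b$ for $v\ge u+b/4$, and $2^j\asymp b^{-2/(1+a)}=o(nb)$.

Count the jumps from zero to $2^j$ at dates with $x_t\in[1/4,1/2]$. The count has mean at least $cnb^3$ and is dominated by a binomial variable with mean at most $Cnb^3$. By the Paley–Zygmund inequality, it exceeds a positive multiple of $nb^3$ with probability bounded away from zero.

Each such jump sets $I_t=0$ on $2^j$ dates with $x_t\in[1/4,3/4]$, where $xK(x)\ge c$. Also $I_t=1$ whenever $x_t\le0$, and $\sum_tK(x_t)x_t=O(1)$. On the event just described, the conditional mean of the fraction is therefore at least
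$$c\,b\,\frac{nb^3\,b^{-2/(1+a)}}{nb}=c\,b^{1+\gamma}\ge c\,r_n$$
in absolute value. A Gaussian variable is at least as far from zero as its mean with probability at least $1/2$. This completes the proof. ∎

### A.3 Proof of the result in Section 4

**Proof of Corollary 1.** Fix $v$. The conditions allow us to choose $c>0$ with $c\max(-\alpha_1(v),0)<1$ and $\max(-\alpha_2(v),0)<c$. Let $|y|_c=\max(y,-cy)$, which is subadditive. For some $\rho<1$, all $y$ and all $v'$ near $v$,
$$|\alpha_1(v')\max(y,0)+\alpha_2(v')\min(y,0)|_c\le\rho|y|_c .$$
Hence $V(y)=1+|y|_c^4$ satisfies $P_{v'}V\le\rho'V+C$ for some $\rho'<1$. The Gaussian density gives a uniform minorisation on every sublevel set of $V$.

Under such drift and minorisation conditions, Harris' theorem (Hairer and Mattingly, 2011) gives $\|P_{v'}^k(y,\cdot)-\pi_{v'}\|\le CV(y)\bar\rho^{\,k}$ with $\bar\rho<1$. The constants depend only on those in the two conditions. A finite cover of $[0,1]$ now yields Assumption 1(ii), geometric decay of $\beta(k)$, and uniformly bounded stationary fourth moments. These properties carry over to the state $(Y_t,Y_{t-1})$.

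Assumption 1 thus holds with $\Lambda=C(1+|Y_t|)$ and $p=4$. The functions $1$, $\max(y,0)$ and $\min(y,0)$ are linearly independent under the stationary law, which has a positive density. This gives Assumption 3(ii), and parts (i) and (iii) are immediate. Finally, $F_v\le C(1+\varepsilon^2)\Lambda(z)^2$ under $P_v(z,\cdot)$, so the fourth moment bound gives part (iv). ∎
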